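# The Convex Losses for Which Additive Clustering with One Cluster Is Polynomial or NP-Hard, with an Application to Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Hansen and Meyer proved that the best least-squares approximation of a nonnegative similarity matrix by one weighted cluster can be found in polynomial time. We ask which other convex losses share this property. Losses that vanish on a half-line make the problem trivial. For all other nonnegative convex losses that vanish at 0, we show that finding an optimal cluster is NP-hard under Turing reductions, unless the loss is a positive multiple of the squared distance from the residual to an interval $[-\delta,0]$. No smoothness or symmetry is assumed. For these exceptional losses, with $\delta$ rational, we give a polynomial algorithm based on a hidden supermodular function. On 0–1 matrices the boundary moves: the loss $|r|^p$ is NP-hard for $1\le p<2$ and polynomial for every fixed rational $p\ge 2$.

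**Keywords** Additive clustering • Convex loss • Supermodular function • Polynomial algorithm • NP-hardness

## 1 Introduction

Let $V$ be a set of $n$ objects and $E$ the set of their unordered pairs. Each pair $e$ has a rational similarity $s_e\ge 0$. For $S\subseteq V$, let $E(S)$ be the set of pairs contained in $S$. We study the problem

$$\mathrm{ADCLUS}_\ell(1)\qquad \min_{S\subseteq V,\ w\ge 0}\ \sum_{e\in E(S)}\ell(s_e-w)+\sum_{e\notin E(S)}\ell(s_e).$$

This is the additive clustering model of Shepard and Arabie [10] with one cluster $S$ of weight $w$, fitted under a loss $\ell$. Solving the problem will mean finding an optimal cluster. We assume that:

(L1) $\ell:\mathbb R\to[0,+\infty)$ is convex and $\ell(0)=0$;

(L2) $\ell$ takes positive values on both sides of 0.

Condition (L2) only removes trivial cases. If $\ell$ vanishes on $(-\infty,0]$ then $V$ is optimal, and if it vanishes on $[0,+\infty)$ then $\emptyset$ is optimal.

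Although the problem resembles a search for a large clique, Hansen and Meyer [6] showed that it is polynomial for $\ell(r)=r^2$. It is natural to ask whether this is due to the convexity of the loss or to some special feature of the square. The answer involves the losses

$$\ell_\delta(r)=\operatorname{dist}\big(r,[-\delta,0]\big)^2,\qquad \delta\ge0 .$$

The case $\delta=0$ is least squares. For $\delta>0$, the similarities inside the cluster are fitted by an interval $[w-\delta,w]$ instead of a single number. We prove three theorems.

**Theorem 1.** *For $\ell=\ell_\delta$ with $\delta$ rational, problem $\mathrm{ADCLUS}_\ell(1)$ can be solved in polynomial time, even if $\delta$ is part of the input.*

**Theorem 2.** *Let $\ell$ satisfy (L1) and (L2). If $\ell$ is not a positive multiple of $\ell_\delta$ for any real $\delta\ge0$, then $\mathrm{ADCLUS}_\ell(1)$ is NP-hard. This holds even when the similarities belong to a finite set that depends only on $\ell$.*

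**Theorem 3.** *Let $\ell(r)=|r|^p$ and let all similarities be 0 or 1. If $1\le p<2$, then $\mathrm{ADCLUS}_\ell(1)$ is NP-hard. On the other hand, one can compute in polynomial time a single list of at most $n^2$ clusters that contains an optimal cluster for each $p\ge2$. The problem is polynomial for every fixed rational $p\ge 2$.*

NP-hardness always refers to polynomial Turing reductions. Our reductions never evaluate $\ell$, so no computability assumption is needed.

Apart from the rationality of $\delta$, Theorems 1 and 2 classify all losses satisfying (L1) and (L2). The NP-hard ones include $|r|^p$ for all $p\ge1$ other than 2, the Huber loss and asymmetric least squares. For $\delta>0$ they also include the squared distances to $[0,\delta]$ and to $[-\delta,\delta]$. A tolerance is therefore harmless only on the negative side.

Section 2 gives notation and earlier results. Theorems 1, 2 and 3 are proved in Sects. 3, 4 and 5. In Sect. 6 we discuss limitations and show that least squares becomes NP-hard with two clusters. Section 7 lists open questions.

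## 2 Definitions and Related Works

### 2.1 The Gain of a Cluster

The words "increasing" and "decreasing" are meant in the weak sense. Let $N(S)=\binom{|S|}{2}$ and

$$h(s,w)=\ell(s)-\ell(s-w),\qquad G(S,w)=\sum_{e\in E(S)}h(s_e,w),\qquad g(S)=\max_{w\ge0}G(S,w).$$

A cluster is optimal if and only if it maximizes the *gain* $g$. For $w\ge 0$ the function $h$ is increasing in $s$ and concave in $w$. Moreover $h(s,0)=0$ and $h(0,w)=-\ell(-w)\le 0$. The maximum defining $g(S)$ is attained at some $w\le\max_e s_e$.

### 2.2 Supermodularity

A set function $f$ is *supermodular* if $f(S\cap S')+f(S\cup S')\ge f(S)+f(S')$ for all $S,S'$. Equivalently, its second differences

$$f(S\cup\{i,j\})-f(S\cup\{i\})-f(S\cup\{j\})+f(S),\qquad i\ne j,\quad i,j\notin S,$$

are nonnegative. The negative of a concave function of $|S|$ is supermodular. A rational-valued supermodular function, given by an evaluation oracle, can be maximized in time polynomial in $n$ and in the size of its values [5].

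Let $v(S)$ be the number of edges induced by $S$ in a graph, and fix a vertex $i$. The function

$$\Phi_i(\lambda)=\max_{S\ni i}\ v(S)-\lambda|S|,\qquad\lambda\ge0, \tag{1}$$

is piecewise linear with at most $n$ pieces. One set defining each piece can be computed in polynomial time by the method of Eisner and Severance [3]; see [6, Proposition 8].

### 2.3 Related Problems

For least squares, $g(S)=(\sum_{e\in E(S)}s_e)^2/N(S)$ when $|S|\ge 2$. The algorithm of [6] rests on this formula and on the concavity of $k\mapsto\sqrt{k(k-1)}$. Kawase and Miyauchi [8] study the ratio of the total similarity to a function of $|S|$. They give polynomial algorithms when that function is concave, and an NP-hardness result for a particular convex one. These algorithms do not cover $\ell_\delta$ with $\delta>0$, where the gain is not determined by the size and the total similarity. In Sect. 5 we do reuse the supporting-line argument of [6, 8].

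On 0–1 matrices, the loss $|r|$ gives the problem of editing a graph into one clique and isolated vertices. It was studied by Damaschke and Mogren [2] and proved NP-complete by Kováč, Selečéniová and Steinová [9]. Thus the case $p=1$ of Theorem 3 is known. Gillis and Vavasis [4] proved that rank-one matrix approximation in the entrywise $\ell_1$ norm is NP-hard.

Blow-ups with random-like blocks, which we use in Sect. 4, are a standard device in such reductions; see [1, 4]. We know of no earlier classification of losses for additive clustering.

## 3 A New Algorithm

In this section $\ell=\ell_\delta$. We reduce the question "is there a cluster of gain larger than $C$?" to supermodular maximization.

### 3.1 Reformulation

Since $s_e\ge0$, raising a weight $w<\delta$ to $\delta$ cannot increase the loss. We may therefore write $w=z+\delta$ with $z\ge0$. Then $h(s,z+\delta)=c_s(z)-z^2$, where $c_s$ and $b_s(z)=c_s(z)-zc_s'(z)$ are as follows.

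| | $0\le z\le s-\delta$ | $s-\delta\le z\le s$ | $z\ge s$ |
|---|---|---|---|
| $c_s(z)$ | $2z(s-\delta)+2s\delta-\delta^2$ | $s^2+z^2$ | $2sz$ |
| $b_s(z)$ | $2s\delta-\delta^2$ | $s^2-z^2$ | $0$ |

The function $c_s$ is nonnegative and continuously differentiable. The table also shows that:

(a) $b_s$ is nonnegative and decreasing;

(b) $c_s+b_s$ is continuous, piecewise linear and increasing;

(c) $c_s(z)/z$ is decreasing, since its derivative is $-b_s(z)/z^2$.

For $\xi\in[0,1]^E$ write $c_\xi=\sum_e\xi_ec_{s_e}$ and $b_\xi=\sum_e\xi_eb_{s_e}$. We identify subsets of $E$ with their incidence vectors. Let $C_0=\sum_ec_{s_e}(0)=G(V,\delta)$. For a threshold $C>C_0$, define $T(\xi)\ge0$ by

$$T(\xi)^2=\sup_{z>0}\frac{c_\xi(z)-C}{z^2}. \tag{2}$$

The quotient tends to $-\infty$ as $z\to0$ and to 0 as $z\to\infty$, so the supremum is finite and nonnegative. For nonempty $S$ put

$$f_C(S)=T(E(S))-\sqrt{N(S)}.$$

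### 3.2 Properties

**Proposition 1.** *The function $T$ is increasing and supermodular on $\{0,1\}^E$.*

*Proof.* If $\sum_e\xi_es_e=0$, then $c_\xi=0$ and $T(\xi)=0$. Assume otherwise. The derivative of the quotient in (2) is $(2C-c_\xi(z)-b_\xi(z))/z^3$. By (b), the function $c_\xi+b_\xi$ increases from $2c_\xi(0)<2C$ to $+\infty$. Hence the supremum is attained at the smallest root $z(\xi)>0$ of

$$c_\xi(z)+b_\xi(z)=2C. \tag{3}$$

The supremum is positive because $c_\xi$ is unbounded. By (3),

$$T(\xi)=\frac{\varphi(\xi)}{z(\xi)},\qquad\text{where}\quad \varphi(\xi)=\sqrt{C-b_\xi(z(\xi))}>0 .$$

When $\xi$ increases, the left side of (3) increases, so $z(\xi)$ decreases. By (a), $b_\xi(z(\xi))$ then increases, and $\varphi(\xi)$ decreases. By (c), the nonnegative quantity

$$D_e(\xi)=\frac{1}{2\varphi(\xi)}\cdot\frac{c_{s_e}(z(\xi))}{z(\xi)}$$

is therefore increasing in $\xi$.

Let $\xi_e=0$ and $s_e>0$, and let $\chi_e$ be the unit vector of $e$. The function $t\mapsto T(\xi+t\chi_e)^2$ is a finite-valued supremum of affine functions. It is thus convex and continuous on $[0,1]$, and it is positive for $t>0$. Where it is differentiable, its derivative is the slope $c_{s_e}(z)/z^2$ of the affine function attaining the supremum, with $z=z(\xi+t\chi_e)$. Dividing by $2T$ and integrating gives

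$$T(\xi+\chi_e)-T(\xi)=\int_0^1D_e(\xi+t\chi_e)\,dt .$$

This increment is nonnegative and increasing in $\xi$. If $s_e=0$, the increment is zero. ∎

**Proposition 2.** *For each $i\in V$, the function $f_C$ is supermodular on the clusters containing $i$. For nonempty $S$, we have $f_C(S)>0$ if and only if $g(S)>C$.*

*Proof.* We have $E(S\cap S')=E(S)\cap E(S')$ and $E(S\cup S')\supseteq E(S)\cup E(S')$. By Proposition 1, $T(E(S))$ is supermodular in $S$. The function $\sqrt{k(k-1)/2}$ is concave for $k\ge1$, which gives the first assertion.

Since $G(S,\delta)\le C_0<C$, the inequality $g(S)>C$ holds exactly when $c_{E(S)}(z)-z^2N(S)>C$ for some $z>0$. By (2), this means $T(E(S))^2>N(S)$. ∎

### 3.3 Description and Complexity

*Proof of Theorem 1.* Scale the data so that $\delta$ and the $s_e$ are integers, bounded by an integer $U\ge1$. Between integer breakpoints, $G(S,z+\delta)$ has the form $-jz^2+2az+b$ with integers $a,b$ and $0\le j\le n^2$. Hence $g(S)$ is computable in polynomial time and has denominator at most $n^2$. Distinct gains differ by at least $n^{-4}$, and all gains are at most $n^2U^2$. Equation (3) is piecewise linear, so $T(E(S))^2$ is also rational and computable in polynomial time when $C$ is rational.

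Set

$$\Delta=\frac1{4n^4},\qquad \eta=\frac{\Delta}{2nU^2},\qquad \varepsilon=\frac{\eta}{8n^2}.$$

If $g(S)\ge C+\Delta$, then an optimal $z\in(0,U]$ shows that $T(E(S))^2\ge N(S)+\Delta/U^2$. In that case $f_C(S)\ge\eta$.

To avoid exact computations with square roots, compute a multiple of $\varepsilon$ within $\varepsilon$ of $f_C(S)$ and add $4\varepsilon N(S)$. Call the result $\tilde f_C(S)$. Rounding changes a second difference by at most $4\varepsilon$, and all second differences of $N$ equal 1. Thus $\tilde f_C$ is supermodular on the clusters containing any given $i$. Moreover $|\tilde f_C-f_C|<\eta/2$.

With $n$ supermodular maximizations we find a nonempty $S_C$ maximizing $\tilde f_C$. If the optimal gain $g^*$ is at least $C+\Delta$, then $f_C(S_C)>0$, and so $g(S_C)>C$. The algorithm is the following.

> **Step 0.** Set $S=V$, $\underline C=g(V)$ and $\overline C=n^2U^2$.
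>
> **Step 1.** If $\overline C-\underline C\le\Delta$, return $S$.
>
> **Step 2.** Set $C=(\underline C+\overline C)/2$ and compute $S_C$. If $g(S_C)>C$, set $S=S_C$ and $\underline C=C$. Otherwise set $\overline C=C$. Go to Step 1.

Every threshold exceeds $g(V)\ge C_0$. The inequalities $g(S)\ge\underline C$ and $g^*<\overline C+\Delta$ hold throughout. After $O(\log(nU))$ iterations the algorithm stops with $g^*-g(S)<2\Delta<n^{-4}$, so $S$ is optimal. ∎

## 4 NP-Hard Losses

Sections 4.1 and 4.2 establish a local condition that implies NP-hardness. Section 4.3 shows that only the multiples of the losses $\ell_\delta$ can fail to satisfy it.

### 4.1 A Sufficient Condition

A *distribution* is a probability measure with compact support in $[0,+\infty)$. For a distribution $P$ write $h_P(w)=\int h(s,w)\,dP(s)$.

**Proposition 3.** *Suppose that there are distributions $P,Q$ and numbers $w_0>0$, $\beta>0$ and $\alpha$ such that:*

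(H1) *$h_P(w_0+t)\le h_P(w_0)-\beta t^2/2$ for all small $|t|$;*

(H2) *$h_Q(w_0)=0$, and $h_Q(w_0+t)\le-\alpha t$ for all small $|t|$;*

(H3) *$2\alpha^2<\beta\,\ell(-w_0)$.*

*Then $\mathrm{ADCLUS}_\ell(1)$ is NP-hard with similarities in a fixed finite set. If $P$ and $Q$ are supported on $\{0,1\}$, this set can be taken to be $\{0,1\}$.*

The idea is that a large core, with similarities distributed as $P$, holds the weight near $w_0$. A small set of mutually dissimilar objects is attached to the core according to $Q$. Condition (H3) lets us make it optimal to take some of these objects but not all. Choosing which ones will encode a clique problem.

A *template* consists of positive integers $d,W$, a number $\theta$ whose inverse is a positive integer, and rational entries $t_{ab}=t_{ba}$ and $t_a$ in $[0,W]$, for $1\le a,b\le d$. On $[0,1]^d\times[0,\theta]\times[0,W]$ define

$$F(x,y,w)=\frac1{d^2}\sum_{a,b}x_ax_b\,h(t_{ab},w)+\frac{2y}{d}\sum_a x_a\,h(t_a,w)-y^2\ell(-w).$$

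The template is *splitting* if the maximum of $F$ is positive and every maximizer satisfies $0<y<\theta$.

**Lemma 1.** *Under (H1)–(H3) there is a splitting template. Its entries can be taken in $\{0,1\}$ if $P$ and $Q$ are supported there.*

*Proof.* Choose $W$ larger than $w_0$ and than all points of both supports. Let $K$ be the maximum of $|h|$ on $[0,W]^2$. By (H1) and concavity, $w_0$ is the unique maximizer of $h_P$. In particular $A=h_P(w_0)>h_P(0)=0$. For $\xi\in[0,1]$ put

$$\Psi(\xi,y,w)=\xi^2h_P(w)+2Ky(1-\xi)+2y\,h_Q(w)-y^2\ell(-w).$$

Let $(\xi_\theta,w_\theta)$ maximize $\Psi(\cdot,\theta,\cdot)$ on $[0,1]\times[0,W]$. As $\theta\to0$, this point tends to $(1,w_0)$, the unique maximizer of $\xi^2h_P(w)$. For small $\theta$ we have $h_P(w_\theta)\ge2K\theta$, so the first two terms of $\Psi$ sum to at most $h_P(w_\theta)$. With $t=w_\theta-w_0$ we obtain, for small $\theta$,

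$$\Psi(\xi_\theta,\theta,w_\theta)\le A-\frac{\beta t^2}2-2\theta\alpha t-\theta^2\ell(-w_\theta)\le A+\theta^2\Big(\frac{2\alpha^2}{\beta}-\ell(-w_\theta)\Big)<A .$$

Fix such a $\theta$ with $1/\theta$ an integer. Replace $Q$ by $(1-\varepsilon)Q+\varepsilon P$, with $\varepsilon>0$ so small that the maximum of $\Psi$ on the face $y=\theta$ remains below $A$. The maximum on the face $y=0$ is $A$. Now $h_Q(w_0)=\varepsilon A>0$, so $\Psi(1,y_0,w_0)>A$ for some $y_0\in(0,\theta)$.

Let $\eta>0$. Set $t_{aa}=0$. Draw the $t_{ab}$ with $a<b$ from $P$ and the $t_a$ from $Q$, all independently. Write $\bar x=\frac1d\sum_ax_a$. We claim that for large $d$, with positive probability,

$$\Big|\frac1{d^2}\sum_{a,b}x_ax_bh(t_{ab},w)-\bar x^2h_P(w)\Big|<\eta,\qquad\Big|\frac1d\sum_ah(t_a,w)-h_Q(w)\Big|<\eta \tag{4}$$

for all $x\in[0,1]^d$ and $w\in[0,W]$.

Since $h$ is Lipschitz on $[0,W]^2$, it suffices to obtain the bound $\eta/2$ at finitely many values of $w$, independent of $d$. The second estimate then follows from the law of large numbers. Up to $O(1/d)$, the first difference is $2d^{-2}\sum_{a<b}x_ax_b(h(t_{ab},w)-h_P(w))$. This is multilinear in $x$, so its extreme values occur at the $2^d$ vertices of the cube. By Hoeffding's inequality, its absolute value at a given vertex exceeds $\eta/4$ with probability $e^{-\Omega(d^2)}$. The union bound proves the claim.

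A small perturbation makes the entries rational and preserves (4). None is needed if they are 0 or 1. By (4),

$$F(x,y,w)\le\Psi(\bar x,y,w)+3\eta,\qquad F(\mathbf 1,y_0,w_0)\ge\Psi(1,y_0,w_0)-3\eta .$$

The template is splitting if $6\eta<\Psi(1,y_0,w_0)-A$. ∎

### 4.2 The Reduction

*Proof of Proposition 3.* Fix the template of Lemma 1, with $K$ as above, and let $\sigma$ be its largest entry. All constants below depend only on $\ell$ and the template.

Let $L$ be a multiple of $d$, let $M=L^2/\theta$, and let $\Gamma$ be a graph on $\{1,\dots,L\}$. We build an instance with $d$ *blocks* of $M/d$ objects each and $L^2$ *cells* $(i,j)$, $1\le i,j\le L$. The cells with first coordinate $i$ form *row* $i$. The similarity is:

- $t_{ab}$ between an object of block $a$ and another object of block $b$;
- $t_a$ between an object of block $a$ and any cell;
- $\sigma$ between two cells of the same row;
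- $\sigma$ between $(i,j)$ and $(j,i)$ if $ij$ is an edge of $\Gamma$;
- $0$ for all other pairs of cells.

Only $O(L^3)$ pairs of cells have nonzero similarity. If $S$ contains a fraction $x_a$ of each block $a$ and $yM$ cells, then

$$G(S,w)=\frac{M^2}{2}\big(F(x,y,w)+O(1/L)\big),$$

uniformly in $\Gamma$, $S$ and $w\in[0,W]$. Every $(x,y)$ in the domain of $F$ is realized up to $O(1/L^2)$. Hence, as $L\to\infty$, the points $(x,y,w)$ of optimal solutions with $w\le W$ approach the compact set of maximizers of $F$, uniformly in $\Gamma$.

On that set we have $0<y<\theta$. We also have $h(\sigma,w)>0$, since otherwise every term of $F$ would be nonpositive. So there is $\gamma>0$ such that, for large $L$ and every $\Gamma$, each optimal $(S,w)$ with $w\le W$ satisfies

$$h(\sigma,w)\ge\gamma,\qquad \gamma L^2\le\text{number of cells in }S\le(1-\gamma)L^2. \tag{5}$$

For such a solution put $c=h(\sigma,w)-h(0,w)\in(0,2K]$.

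*An optimal cluster splits no row.* Suppose that $S$ meets a row $R$ in a set $Y$ of size $j$, with $0<j<L$. Let $S_0=S\setminus R$. For $Z\subseteq R$ we have

$$D(Z):=G(S_0\cup Z,w)-G(S_0,w)=\lambda|Z|+\binom{|Z|}2h(\sigma,w)+c\,\mu(Z).$$

Here $\lambda$ does not depend on $Z$, and $\mu(Z)$ counts the cells of $Z$ that have similarity $\sigma$ with a cell of $S_0$. Since $\mu(Y)\le j$ and $\mu(Y)\le\mu(R)$,

$$D(Y)-\frac jLD(R)\le j(L-j)\Big(-\frac\gamma2+\frac{2K}L\Big)<0$$

for large $L$. Thus $D(Y)<\max\{D(\emptyset),D(R)\}$, which contradicts optimality.

*The chosen rows form a clique.* Let $I(S)$ be the set of rows contained in an optimal cluster $S$. Let $k_L$ be the smallest value of $|I(S)|$ over the optimal clusters for the complete graph $K_L$. By (5), $\gamma L\le k_L\le(1-\gamma)L$.

Suppose that $\Gamma$ has a clique of size $k_L$. The instance for $K_L$ is invariant under permutations of $\{1,\dots,L\}$, so it has an optimal cluster whose rows are those of this clique. This cluster has the same gain in both instances. The optimal gain for $\Gamma$ is therefore at least that for $K_L$.

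Now let $(S,w)$ be optimal for $\Gamma$, with $w\le W$. Passing from $\Gamma$ to $K_L$ raises $G(S,w)$ by $c>0$ for each non-edge inside $I(S)$. Hence $I(S)$ is a clique and $S$ is optimal for $K_L$. In particular $|I(S)|\ge k_L$.

*Padding.* Let $H$ be a graph with $\nu\ge2$ vertices and clique number $\omega$. Take a sufficiently large multiple $L=O(\nu)$ of $d$ with $\gamma L\ge\nu$. For $0\le j\le L-\nu$, form $\Gamma_j$ from $H$ by adding $j$ vertices adjacent to each other and to all of $H$, and then $L-\nu-j$ isolated vertices.

The value $j=k_L-\omega$ lies in this range. For it, $\Gamma_j$ has clique number $k_L$, so $I(S)\cap V(H)$ is a maximum clique of $H$ for every optimal $S$. We need not know $k_L$: solve the instances for all $j$ and keep the largest clique of $H$ obtained. This solves the maximum clique problem, which is NP-hard [7]. ∎

### 4.3 Losses That Escape the Condition

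In this subsection $\ell$ satisfies (L1) and (L2), and **no** choice of $P,Q,w_0,\alpha,\beta$ satisfies (H1)–(H3). Let $[-\delta,\delta']$ be the zero set of $\ell$. We consider only weights $w>\max\{\delta,\delta'\}$, so that $\ell(w)$ and $\ell(-w)$ are positive.

Let $B(w)$ be the supremum of the $\beta>0$ for which some $P$ satisfies (H1) at $w_0=w$, with $B(w)=0$ if there is none. Our assumption says that

$$B(w)\,\ell(-w)\le2\alpha^2\qquad\text{whenever $(Q,\alpha)$ satisfies (H2) at $w$.} \tag{6}$$

By concavity, any $Q$ with $h_Q(w)=0$ satisfies (H2) for some $\alpha$. One such distribution is

$$Q_w:\quad\text{mass }\frac{\ell(w)}{\ell(w)+\ell(-w)}\text{ at }0,\text{ and the remaining mass at }w .$$

Hence $B(w)$ is finite.

Call $(r,p,b)$ a *jet* if $\ell(r+t)\ge\ell(r)+pt+bt^2/2$ for all small $|t|$. Take two jets with $r_1,r_2\ge-w$, and probabilities $\pi_1,\pi_2$ summing to 1. The distribution with mass $\pi_i$ at $w+r_i$ shows that

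$$\pi_1p_1+\pi_2p_2=0\quad\Longrightarrow\quad\pi_1b_1+\pi_2b_2\le B(w). \tag{7}$$

**Lemma 2.** *The function $\ell$ is differentiable and $\ell'$ is locally Lipschitz.*

*Proof.* Fix $R>0$ and a weight $w>R$. Subgradients at $-w$ and $w$ give jets $(-w,p_-,0)$ and $(w,p_+,0)$ with $p_-<0<p_+$.

Let $(r,p,b)$ be a jet with $|r|\le R$ and $b\ge0$. Then $p$ is a subgradient at $r$, so $|p|$ is bounded in terms of $R$. Combine this jet in (7) with the one of the two above whose slope has the opposite sign, or use it alone if $p=0$. Its probability is bounded away from zero. Hence $b<b_R$ for a constant $b_R>0$.

The function $\ell(r)-b_Rr^2/2$ is then concave on $[-R,R]$. Otherwise its difference with one of its chords would have an interior minimum, which would give a jet with $b=b_R$. Thus, on $(-R,R)$, the right derivative $\ell'_+(r)$ is increasing while $\ell'_+(r)-b_Rr$ is decreasing. The lemma follows. ∎

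In particular $\ell'(0)=0$, and $\ell''$ exists almost everywhere. Whenever $h_Q(w)=0$, condition (H2) holds with $\alpha=-\int\ell'(s-w)\,dQ(s)$.

**Lemma 3.** *For each $w$ we have $B(w)>0$, and there is $\tau\ge0$ such that*

$$\ell''\le B(w)+\tau\ell'\quad\text{almost everywhere on }[-w,+\infty). \tag{8}$$

*Proof.* Let $r_1\in(-w,-\delta)$ and $r_2>\delta'$ be points where $\ell''$ exists. Then $\ell'(r_1)<0<\ell'(r_2)$. Apply (7) to the jets $(r_i,\ell'(r_i),\ell''(r_i)-\varepsilon)$ and let $\varepsilon\to0$:

$$\frac{\ell'(r_2)\ell''(r_1)-\ell'(r_1)\ell''(r_2)}{\ell'(r_2)-\ell'(r_1)}\le B(w). \tag{9}$$

By Lemma 2 we can choose $r_2$ with $\ell''(r_2)>0$, so $B(w)>0$. Keeping $r_1,r_2$ fixed also gives $B(w)\ge B_0>0$ for all large $w$.

Inequality (9) is equivalent to

$$\frac{\ell''(r_2)-B(w)}{\ell'(r_2)}\le\frac{\ell''(r_1)-B(w)}{\ell'(r_1)} .$$

Choose a real $\tau$ between the supremum of the left side and the infimum of the right side. Then (8) holds almost everywhere outside $[-\delta,\delta']$, and it is trivial in the interior of that interval.

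Since $\ell''\ge0$, inequality (8) forces $\tau\ge0$ if $\ell'$ is unbounded above. Suppose instead that $\ell'\le J$, and write $\kappa(w)=\ell(-w)$. For the distribution $Q_w$,

$$0\le\alpha=\frac{\ell(w)\,\kappa'(w)}{\ell(w)+\kappa(w)}\le\frac{Jw\,\kappa'(w)}{\kappa(w)} .$$

By (6), $\kappa'(w)\,\kappa(w)^{-3/2}\ge\sqrt{B_0/2}\,/(Jw)$ for all large $w$. The left side is integrable at $+\infty$ and the right side is not. This is a contradiction. ∎

We now compare $\ell$ with the function that satisfies (8) with equality. For $\tau>0$ this is the linex loss [11].

**Proposition 4.** *Under the assumptions of this subsection, $\ell$ is a positive multiple of $\ell_\delta$.*

*Proof.* Fix $w$. The assumptions are invariant under positive scaling of $\ell$, so we may suppose that $B(w)=1$. With $\tau$ from Lemma 3, let

$$\Lambda(r)=\frac{e^{\tau r}-1-\tau r}{\tau^2}\quad\text{if }\tau>0,\qquad\Lambda(r)=\frac{r^2}2\quad\text{if }\tau=0 .$$

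Then $\Lambda''=1+\tau\Lambda'$. By (8), for all $r\ge-w$, $\rho\in\mathbb R$ and $t\ge0$,

$$\ell'(r+t)-\Lambda'(\rho+t)\le e^{\tau t}\big(\ell'(r)-\Lambda'(\rho)\big). \tag{10}$$

*Comparison of the two losses.* Taking $r=\rho=0$ in (10) and integrating gives

$$\ell(s)\le\Lambda(s)\qquad(s\ge0). \tag{11}$$

For $r\in[-w,-\delta)$, define $\rho(r)<0$ by $\Lambda(\rho(r))=\ell(r)$. If $\ell'(r)<\Lambda'(\rho(r))$, then integrating (10) over $0\le t\le-\rho(r)$ would give $\ell(r-\rho(r))<\Lambda(0)=0$. Hence $\Lambda'(\rho(r))\le\ell'(r)<0$, that is, $0<\rho'(r)\le1$.

Put $z=-\rho(-w)$, so that $\Lambda(-z)=\ell(-w)$. Since $\rho(r)\to0$ as $r\to-\delta$, we have $z\le w-\delta$. We also have $\rho(s-w)\le s-z$ for $0\le s<z$. Therefore

$$\ell(s-w)\ge\Lambda(s-z)\quad(0\le s\le z),\qquad-\ell'(-w)\le-\Lambda'(-z). \tag{12}$$

*A test distribution.* Let $Q_0$ be uniform on $[0,z]$ with probability $\pi$, and equal to 0 with probability $1-\pi$. Choose $\pi\in(0,1]$ so that

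$$\int\big(\Lambda(s)-\Lambda(s-z)\big)\,dQ_0(s)=0 . \tag{13}$$

This is possible because the integral is negative for $\pi=0$, while for $\pi=1$ it equals $\frac1z\int_0^z(\Lambda(s)-\Lambda(-s))\,ds$, which is nonnegative since $\tau\ge0$.

By (11)–(13), $h_{Q_0}(w)\le0$. Put

$$\alpha_0=-\int\ell'(s-w)\,dQ_0(s),\qquad\alpha_\Lambda=-\int\Lambda'(s-z)\,dQ_0(s).$$

By (12) and $\ell(z-w)\ge0$,

$$0<\alpha_0=-(1-\pi)\ell'(-w)+\pi\,\frac{\ell(-w)-\ell(z-w)}z\le-(1-\pi)\Lambda'(-z)+\pi\,\frac{\Lambda(-z)}z=\alpha_\Lambda .$$

We claim that

$$2\alpha_\Lambda^2\le\Lambda(-z),\quad\text{with equality only if }\tau=0. \tag{14}$$

If $\tau=0$, then $\pi=1$ and $\alpha_\Lambda=z/2$, so equality holds. Let $\tau>0$ and $\zeta=\tau z$. Equation (13) reads $\int e^{\tau s}dQ_0(s)=\zeta/(1-e^{-\zeta})$, whence $\tau\alpha_\Lambda=1-\zeta/(e^\zeta-1)$. It follows that

$$\begin{aligned}\tau^2(e^\zeta-1)^2\big(\Lambda(-z)-2\alpha_\Lambda^2\big)&=(\zeta-3)e^{2\zeta}+(2\zeta+7)e^\zeta+e^{-\zeta}-2\zeta^2-3\zeta-5\\&=\sum_{k\ge6}\big((k-6)2^{k-1}+2k+7+(-1)^k\big)\frac{\zeta^k}{k!}>0 .\end{aligned}$$

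This proves (14).

*The equality case.* Since $h(w,w)=\ell(w)>0$, we can mix $Q_0$ with a mass $\varepsilon\in[0,1)$ at the point $w$ to obtain $Q$ with $h_Q(w)=0$. Because $\ell'(0)=0$, this $Q$ satisfies (H2) with $\alpha=(1-\varepsilon)\alpha_0$. By (6) and (14),

$$\ell(-w)\le2(1-\varepsilon)^2\alpha_0^2\le2\alpha_\Lambda^2\le\Lambda(-z)=\ell(-w).$$

Equality throughout gives $\tau=0$ and $\varepsilon=0$. So $h_{Q_0}(w)=0$ with $Q_0$ uniform on $[0,z]$. By continuity, (11) and the first inequality of (12) are then equalities on $[0,z]$:

$$\ell(s)=s^2/2,\qquad\ell(s-w)=(s-z)^2/2\qquad(0\le s\le z).$$

In particular $\ell(z-w)=0$, so $z=w-\delta$. Undoing the normalization, $\ell=\frac12B(w)\,\ell_\delta$ on $[-w,w-\delta]$. These intervals are nested and cover $\mathbb R$, so the factor does not depend on $w$. ∎

*Proof of Theorem 2.* By Proposition 4, a loss as in the theorem admits $P,Q,w_0,\alpha,\beta$ satisfying (H1)–(H3). Proposition 3 then applies. ∎

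## 5 Application to Graphs

Now let $\ell(r)=|r|^p$, and let the similarities form the adjacency matrix of a graph. With $v(S)$ as in Sect. 2.2 and $0\le w\le1$,

$$G(S,w)=v(S)\,a(w)-N(S)\,w^p,\qquad a(w)=1-(1-w)^p+w^p .$$

For $C>0$ define

$$Y(t)=\sqrt C\,t\quad(0\le t\le\sqrt C),\qquad Y(t)=\min_{0<w\le1}\frac{C+t^2w^p}{a(w)}\quad(t\ge\sqrt C).$$

**Lemma 4.** *If $p\ge2$, the two formulas agree at $t=\sqrt C$, and $Y$ is concave and strictly increasing.*

*Proof.* Put $q=p-1\ge1$ and $u=1-w$, and let

$$D=w^q+u^q,\qquad X=qu^{q-1},\qquad Z=\frac{1-u^q}{w}.$$

Then $a=w(Z+D)$ and $a'=pD$. The derivative in $w$ of $(C+t^2w^p)/a(w)$ has the sign of $t^2-t(w)^2$, where

$$t(w)^2=C\cdot\frac{D}{w^q}\cdot\frac1{1-u^q}.$$

The positive function $t(w)$ decreases strictly from $+\infty$ to $\sqrt C$ on $(0,1]$. So the minimum defining $Y(t(w))$ is attained only at $w$, and

$$Y'(t(w))=\frac{2\,t(w)\,w^p}{a(w)}>0.$$

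At $w=1$ the value is $C$ and the slope is $\sqrt C$, which match the linear part.

It remains to show that $Y'(t(w))$ is increasing in $w$. For $0<w<1$, differentiation gives

$$2w\,\frac{d}{dw}\log Y'(t(w))=-\frac XD-\frac XZ+\frac{2pZ}{Z+D}.$$

This is nonnegative if and only if

$$\frac XD+\frac{2X}Z+\frac{XD}{Z^2}\le2q+2. \tag{15}$$

We have $X\le Z$ by the mean value theorem, and $D\le1\le Z$. So the last two terms on the left of (15) sum to at most 3.

With $y=w/u$, the first term equals $q(1+y)/(1+y^q)$. Bernoulli's inequality $qy\le y^q+q-1$ gives

$$q(1+y)\le y^q+2q-1\le(2q-1)(1+y^q).$$

The first term is therefore at most $2q-1$, and (15) holds. ∎

*Proof of Theorem 3.* Let $1\le p<2$. Take $w_0=1$, let $P$ be concentrated at 1, and let $Q$ be uniform on $\{0,1\}$. Since $h_P(1+t)=1-|t|^p$, condition (H1) holds for every $\beta>0$. Since

$$h_Q(1+t)=\tfrac12\big(1-|t|^p-(1+t)^p\big)\le-\tfrac p2\,t,$$

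condition (H2) holds with $\alpha=p/2$. A large $\beta$ gives (H3), and Proposition 3 applies.

For the positive part, list one set for each piece of each function $\Phi_i$ in (1). This list has at most $n^2$ members and does not depend on $p$.

Let $p\ge2$. We may assume that the graph has an edge. Let $S^*$ be optimal, with gain $C>0$ and size $k^*\ge2$. By Lemma 4, the function $\psi(k)=Y\big(\sqrt{k(k-1)/2}\big)$ is strictly increasing and strictly concave on $[1,+\infty)$.

Every nonempty $S$ satisfies $v(S)\le\psi(|S|)$. If $N(S)\ge C$, this restates $g(S)\le C$. If $N(S)<C$, it follows from $v(S)\le N(S)\le\sqrt{C\,N(S)}$. For $S^*$ we have $C\le v(S^*)\le N(S^*)$ and $g(S^*)=C$, so equality holds.

Let $\lambda>0$ be the slope of a supporting line of $\psi$ at $k^*$. For every nonempty $S$,

$$v(S)-\lambda|S|\le\psi(|S|)-\lambda|S|\le v(S^*)-\lambda k^*,$$

with equality throughout only if $|S|=k^*$ and $v(S)=v(S^*)$. For $i\in S^*$, the line defined by $S^*$ is thus a piece of $\Phi_i$. The listed set for this piece has the same size and number of edges as $S^*$, so it is optimal.

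Finally, fix a rational $p$. The comparison of two gains is a first-order sentence over the reals with a fixed number of variables and polynomials of fixed degree. Its integer coefficients have $O(\log n)$ bits, so it can be decided in polynomial time. ∎

## 6 Discussions: Limitations and Extensions

### 6.1 Limitations

Theorem 2 concerns exact optimization and excludes no approximation algorithm. Its template is obtained by an existence proof for each fixed loss. The algorithm of Theorem 1 is weakly polynomial, and we make no claim of exact solvability for irrational $\delta$.

### 6.2 Several Clusters

In the least-squares problem $\mathrm{ADCLUS}(m)$ there are $m$ possibly overlapping clusters with nonnegative weights. Each pair is fitted by the sum of the weights of the clusters containing it. Its complexity for fixed $m$ is left open in [6]. The restriction to one cluster turns out to be essential as well.

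**Proposition 5.** *For each fixed $m\ge2$, problem $\mathrm{ADCLUS}(m)$ with nonnegative similarities is NP-hard.*

*Proof.* Let $H$ be a graph with $\nu$ vertices and clique number $\omega\ge2$. Extend its vertex set to a set $V_0$ of $M=100\nu^8+1$ objects. Put $a_e=1$ on the edges of $H$, $a_e=-\nu^2$ on its non-edges, and $a_e=0$ on the other pairs of $V_0$. On $E(V_0)$ let $s_e=L+a_e$, with $L=4m\nu^3$. Add $m-2$ disjoint pairs of new objects, each pair having similarity $L$. All remaining similarities are 0.

Giving weight $L$ to $V_0$ and to the new pairs yields error at most $\nu^6$. In an optimal solution, every residual therefore has absolute value at most $\nu^3$. Each pair of positive similarity then lies in a cluster of weight greater than $\nu^3$, and such a cluster contains no pair of similarity 0. So $m-2$ clusters are the new pairs. Two proper subsets of $V_0$ cannot cover $E(V_0)$, so another cluster is $V_0$. We may delete the new objects from the last cluster $S$ and give weight $L$ to the new pairs without increasing the error.

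Let $N_0=N(V_0)$, $a(S)=\sum_{e\in E(S)}a_e$ and $\bar a=a(V_0)/N_0$. Linear regression shows that the optimal error is $\sum_{e\in E(V_0)}(a_e-\bar a)^2-\max\{R,0\}^2$, where

$$R=\max_{S\subset V_0,\ 2\le|S|<M}\ \frac{a(S)-\bar aN(S)}{\sqrt{N(S)\,(1-N(S)/N_0)}} .$$

Here the fitted weight of $V_0$ is a mean of similarities, so it is nonnegative.

We have $|\bar a|\le\nu^4/N_0$ and $1-N(S)/N_0\ge2/M$. Deleting the term $\bar aN(S)$ thus changes each quotient by at most $\nu^4/\sqrt{M-1}=1/10$. After this deletion, a quotient is positive only if $S\cap V(H)$ is a clique. In that case $a(S)\le N(S)\le N_0-a(S)$, so the quotient is at most $\sqrt{a(S)/(1-a(S)/N_0)}$, with equality if $S\subseteq V(H)$. Hence

$$\Big|R-\sqrt{\tbinom\omega2}\Big|\le\frac15 .$$

Consecutive values of $\sqrt{\binom\omega2}$ differ by more than $2/5$, so the optimal error determines $\omega$. ∎

## 7 Conclusion

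Unless P = NP, convexity of the loss does not explain the tractability of additive clustering with one cluster. Among the nontrivial convex losses, only least squares with a one-sided tolerance can be polynomial, and it is polynomial for every rational tolerance. Three questions remain.

- Is there a strongly polynomial algorithm for $\ell_\delta$, or one that uses only minimum cuts?
- Which convex losses are polynomial on 0–1 matrices? By Theorems 2 and 3 this class is strictly larger, unless P = NP.
- How well can the gain be approximated for the NP-hard losses, in particular for the Huber loss?
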